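# A complete cone of smooth constraints needs no qualification exactly when it is concave along paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave constraints, $u(x)\ge 0$ with convex $u$, need no constraint qualification. We prove a converse. Let $\mathcal C$ be a set of $C^1$ functions that contains the constants, is closed under nonnegative linear combinations, and provides every gradient at every point. Finite systems of constraints $u(x)\ge0$ with $u\in\mathcal C$ never need a qualification if and only if nearby points are joined by $C^1$ paths along which all members of $\mathcal C$ are convex. For such sets, this is also equivalent to the sharpened Karush-John conditions and to the local sufficiency of the Kuhn-Tucker conditions for the reversed constraints. A quadratic example shows that the paths cannot always be obtained from a change of variables or a Riemannian metric.

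**Keywords:** Karush-John conditions, Kuhn-Tucker conditions, constraint qualification, concave constraints, invexity, hidden convexity

**2020 MSC Classification:** 90C30, 90C46, 26B25

## 1 Introduction

Arrow, Hurwicz & Uzawa [1] showed that the Kuhn-Tucker conditions hold without further assumptions when all constraints are concave. Neumaier & Schichl [15] extended this to programs with additional smooth constraints, where the multipliers of the concave constraints can be left out of the nontriviality requirement of the Karush-John conditions. This matters in global optimization, since concavity can be checked one constraint at a time, before the solution is known. By contrast, the weakest qualifications in the sense of Gould & Tolle [7] or Hurwicz & Richter [9] refer to a whole system at a given point.

Which other classes of constraints enjoy the same privilege? The classical proof rests on one observation: a ray that satisfies the linearization of a concave constraint satisfies the constraint itself. Any other family of curves would serve equally well, provided that all constraint functions are convex along them. The question is whether a class can be free of qualifications for a different reason.

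We show that it cannot, under two assumptions on the class of $C^1$ constraint functions. It must be a *cone*, closed under nonnegative combinations and containing the constants. It must also be *complete*, providing every gradient at every point, as the linear functions do. If the Kuhn-Tucker conditions always hold for such a class, there are $C^1$ paths, through every point in every direction and between any two nearby points, along which all its members are convex. Several other basic theorems on convex functions then turn out to be equivalent to the absence of qualifications (Theorem 4.1).

The cone assumption costs nothing once linear constraints on slack variables are admitted (Corollary 4.7). Among cones invariant under Euclidean isometries, the theorem of [15] cannot be improved (Corollary 4.8). Without this invariance, there are cones needing no qualification that are not convex in any coordinates or for any Riemannian metric (Example 4.9). Section 5 gives tests for $C^2$ functions and partial results for classes that are not complete or not cones.

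## 2 Known results

Throughout, $U\subseteq\mathbb R^n$ is open, $|\cdot|$ is the Euclidean norm, and inequalities between vectors are componentwise. A **solution** of a program is a local minimizer. We consider

$$\min\ f(x)\quad\text{s.t.}\quad C(x)\ge0,\quad F(x)=0, \tag{1}$$

where $f$, $C$, $F$ are $C^1$ near the solution $\widehat x$, with values in $\mathbb R$, $\mathbb R^m$, $\mathbb R^r$.

**2.1 Theorem. (Sharpened Karush-John conditions [15])**
*If the components of $C$ are convex, there are $\kappa\ge0$, $y\in\mathbb R^m$ and $z\in\mathbb R^r$ with*

$$\kappa\nabla f(\widehat x)=C'(\widehat x)^Ty+F'(\widehat x)^Tz,\qquad y\ge0,\qquad y^TC(\widehat x)=0, \tag{2}$$

$$(\kappa,z)\ne0. \tag{3}$$

For $r=0$ one may take $\kappa=1$, which gives the **Kuhn-Tucker conditions**. Convexity can be replaced by a weaker assumption, by means of the enhanced conditions of Bertsekas & Ozdaglar [3]. We include the short penalty argument, which goes back to McShane [14].

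**2.2 Theorem.** *At every solution $\widehat x$ of (1), there are $(\kappa,y,z)\neq0$ with $\kappa\ge0$ satisfying (2), and points $x_k\to\widehat x$ with*

$$C_i(x_k)<0\quad\text{whenever } y_i>0. \tag{4}$$

*If all stationary points of all nonnegative combinations of the $C_i$ are local minimizers, then (3) holds as well.*

*Proof.* Let $x_k$ minimize

$$f(x)+\tfrac k2|\min(C(x),0)|^2+\tfrac k2|F(x)|^2+|x-\widehat x|^2$$

on a small closed ball about $\widehat x$. Every cluster point $x$ is feasible and satisfies $f(x)+|x-\widehat x|^2\le f(\widehat x)$, so $x_k\to\widehat x$. Hence the gradient vanishes at $x_k$ for large $k$. Normalizing $(1,-k\min(C(x_k),0),-kF(x_k))$ and passing to a subsequence gives (2) and (4).

If $(\kappa,z)=0$, then $y\ne0$ and $\widehat x$ is stationary for $y^TC$. By (4), it is not a local minimizer. □

The global form of the assumption in Theorem 2.2 is familiar from a different problem. Hanson [8] extended the sufficiency theorem of Kuhn & Tucker [11] to functions now called invex with a common kernel. A finite family has this property exactly when all stationary points of its nonnegative combinations are global minimizers; see Martínez-Legaz [13]. Convexity along suitable curves is a standard source of such results; see Avriel & Zang [2], Pini [17] and Rapcsák [19]. To our knowledge, common curves of convexity for a whole family have not previously been derived from either the necessity or the sufficiency of the Kuhn-Tucker conditions.

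We need two further tools. The first is a variant of the mountain pass theorem; cf. Pucci & Serrin [18].

**2.3 Lemma.** *Let $h$ be a $C^1$ function on a connected open set $X\subseteq\mathbb R^n$. If all sets $\{h\le c\}$ are compact and all stationary points are local minimizers, then all sets $\{h\le c\}$ are connected.*

Here and below, the empty set counts as connected.

*Proof.* Let $x_0$ be a global minimizer and $x_1$ a stationary point. Let $c^*$ be the infimum of those $c$ for which both lie in one component of $\{h\le c\}$. These components are nested, compact and connected. Hence their intersection $\Gamma$ is compact and connected, contains $x_0,x_1$, and lies in $\{h\le c^*\}$.

Suppose that $c^*>h(x_0)$. The set of stationary points in $\Gamma$ with value $c^*$ is closed. It is also open in $\Gamma$, since all points of $\Gamma$ near a local minimizer with value $c^*$ are again such minimizers. It does not contain $x_0$, so it is empty. By compactness, for small $\tau>0$ the continuous map $x\mapsto x-\tau\nabla h(x)$ takes $\Gamma$ into $\{h<c^*\}$. It fixes $x_0$ and $x_1$, which contradicts the definition of $c^*$.

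Thus all stationary points lie in one connected set of global minimizers. If $\{h\le c\}$ split into two disjoint nonempty compact sets, minimizing $h$ on each would give a stationary point in each. This is impossible. □

The second tool is the viscosity test for convexity; cf. Oberman [16].

**2.4 Lemma.** *Let $W$ be a nonconvex $C^1$ function on an open convex set. Then there are a point $\xi$ and a unit vector $v$ such that*

$$W(\xi+h)<W(\xi)+W'(\xi)h$$

*whenever $h\ne0$ is small and $h/|h|$ is close to $v$.*

*Proof.* After choosing affine coordinates $(t,\eta)\in\mathbb R\times\mathbb R^{n-1}$ and subtracting an affine function, we have $W(\pm1,0)=0$ and $W(t_0,0)>2\delta>0$ for some $|t_0|<1$. Choose a cylinder $|t|\le1$, $|\eta|\le\rho$ in the domain such that $W<\delta$ on its two ends.

Put $q(t,\eta)=N|\eta|^2-\delta t^2$. For large $N$, the maximum of $W-q$ on the cylinder is attained at an interior point $\xi$. There $W'(\xi)=q'(\xi)$, and $W(\xi+h)-W(\xi)-W'(\xi)h\le q(h)$ for small $h$. Take $v$ along the $t$-axis. □

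## 3 Convexity along paths

A **cone** is a set $\mathcal C$ of real functions on a common domain that contains all constants and is closed under nonnegative linear combinations. A **system** is a vector function with finitely many components, all in $\mathcal C$. A **$\mathcal C$-path** is a continuous map $\gamma$ from a compact interval into the domain such that $u\circ\gamma$ is convex for every $u\in\mathcal C$.

The construction of such paths needs no derivatives.

**3.1 Theorem. (Existence of common paths)**
*Let $\mathcal C$ be a cone of continuous functions on a compact metric space $Y$ such that*

$$u(x')\le u(x)\ \text{ for all }u\in\mathcal C\quad\Rightarrow\quad x'=x. \tag{5}$$

*Call $\{x\in Y\mid C(x)\le0\}$ a **lower set** if $C$ is a system. The following are equivalent.*

*(a) Every local minimizer of a member of $\mathcal C$ on a lower set is a global minimizer on that set.*

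*(b) Every lower set is connected.*

*(c) For all $x,x'\in Y$ there is $z\in Y$ with $2u(z)\le u(x)+u(x')$ for all $u\in\mathcal C$.*

*(d) Any two points of $Y$ are joined by a $\mathcal C$-path.*

Condition (c) is Fan's convexlikeness [5]. Its derivation from (b), which does not use (5), is the connectedness argument from topological minimax theory; see Wu [21] and König [10].

The main step is from (c) to (d). Repeated insertion of midpoints does not produce convex functions, so we determine all points of a discrete path at once, by a fixed point argument. A related passage from a chord inequality to convexity, for distances between geodesics, occurs in Descombes & Lang [4].

*Proof.* (d)⇒(a). A $\mathcal C$-path between two points of a lower set stays in that set. If it ends at a better point, it contains better points arbitrarily close to its start.

(a)⇒(b). By (5) and the Lindelöf property, some sequence $u_1,u_2,\ldots\in\mathcal C$ separates the points of $Y$. Suppose that a lower set splits into disjoint nonempty compact sets $Z_0,Z_1$. By (a), $u_1$ has the same minimum on both. Its minimizers therefore form a lower set meeting both $Z_0$ and $Z_1$. Repeat this on the new set with $u_2$, and so on. By compactness, we obtain points in $Z_0$ and $Z_1$ at which all $u_j$ agree, a contradiction.

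(b)⇒(c). Let $\mathcal W$ be the convex set of all $u\in\mathcal C$ with $u(x)+u(x')\le0$. We show that any $k$ members of $\mathcal W$ are nonpositive at a common point. For $k=1$, one of $x,x'$ will do.

Assume the claim for $k$, and take $u_1,\ldots,u_{k-1},w_0,w_1\in\mathcal W$. For $0\le t\le1$, the set

$$Z_t=\{u_1\le0,\ \ldots,\ u_{k-1}\le0,\ (1-t)w_0+tw_1\le0\}$$

is nonempty, connected and contained in $Z_0\cup Z_1$. If $Z_0\cap Z_1$ were empty, the two closed nonempty sets $\{t\mid Z_t\cap Z_j\ne\emptyset\}$, $j=0,1$, would partition $[0,1]$. This proves the claim for $k+1$.

By compactness, all members of $\mathcal W$ are nonpositive at one point $z$. Applying this to $2u-u(x)-u(x')$ gives (c).

(c)⇒(d). Fix $x,x'\in Y$, an integer $N\ge2$, and a system $C$ with $m$ components. By (c), the closed set $C(Y)+\mathbb R^m_+$ is convex. It therefore contains the compact convex hull $E$ of $C(Y)$.

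For $\rho>0$ and $e\in E$, let $\pi(e)$ be the minimizer of

$$\sum_{i=1}^m\exp\bigl(\rho(p_i-e_i)\bigr)\qquad\text{over }p\in E.$$

By strict convexity, $\pi(e)$ is unique and hence continuous in $e$. Every point of $E$ lies above a point of $C(Y)\subseteq E$, and the objective is increasing in $p$. Thus $\pi(e)\in C(Y)$. Comparison with $p=e$ gives

$$\pi(e)_i\le e_i+\rho^{-1}\log m. \tag{6}$$

Put $p^0=C(x)$ and $p^N=C(x')$. By Brouwer's theorem on $E^{N-1}$, the equations

$$p^k=\pi\Bigl(\frac{p^{k-1}+p^{k+1}}2\Bigr)\qquad(0<k<N)$$

have a solution. Write $p^k=C(z_k)$ and let $\rho\to\infty$ along a sequence for which the $z_k$ converge. By (6), we obtain points $z_0=x,z_1,\ldots,z_N=x'$ with

$$2C(z_k)\le C(z_{k-1})+C(z_{k+1})\qquad(0<k<N). \tag{7}$$

Let $D$ be the set of dyadic rationals in $[0,1]$. On $\gamma$ in the compact space $Y^D$, impose $\gamma(0)=x$, $\gamma(1)=x'$, and the convexity inequality for $u\circ\gamma$ for every $u\in\mathcal C$ and every triple in $D$. These conditions are closed. Any finitely many of them can be met, by (7) with $N$ a power of two. Hence some $\gamma$ satisfies all of them.

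Each $u\circ\gamma$ is bounded and convex on $D$. Its restriction to $D\cap(0,1)$ therefore extends to a continuous convex function $\varphi_u$ on $[0,1]$, with $\varphi_u(0)\le u(x)$ and $\varphi_u(1)\le u(x')$. Since $Y$ is compact and $\mathcal C$ separates points, there is a unique $\overline\gamma(t)\in Y$ with $u(\overline\gamma(t))=\varphi_u(t)$ for all $u$, and $\overline\gamma$ is continuous. Finally, (5) gives $\overline\gamma(0)=x$ and $\overline\gamma(1)=x'$. □

## 4 A converse of the sharpened Karush-John conditions

A cone $\mathcal C$ of $C^1$ functions on $U$ is **complete** if

$$\{\nabla u(x)\mid u\in\mathcal C\}=\mathbb R^n\qquad\text{for all }x\in U.$$

A **cell** is a connected component of $\{x\in U\mid H(x)<0\}$, for some system $H$, whose closure is a compact subset of $U$. Cells take the place of bounded open convex sets. For a complete cone, every point lies in arbitrarily small cells (Lemma 4.2).

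**4.1 Theorem. (Complete cones that need no qualification)**
*For a complete cone $\mathcal C$ of $C^1$ functions on $U$, the following are equivalent.*

*(i) The Kuhn-Tucker conditions hold at every solution of every program (1) in which $C$ is a system and $r=0$.*

*(ii) The sharpened Karush-John conditions (2), (3) hold at every solution of every program (1) in which $C$ is a system.*

*(iii) Every stationary point of a member of $\mathcal C$ is a local minimizer.*

*(iv) For every cell $X$, every $u\in\mathcal C$ and every system $C$, each local minimizer of $u$ on $\{x\in X\mid C(x)\le0\}$ is a global minimizer on that set.*

*(v) For every cell $X$ and every system $C$, either $C(x)<0$ for some $x\in X$, or $y^TC\ge0$ on $X$ for some nonzero $y\ge0$.*

*(vi) Any two points of a cell are joined within that cell by a continuously differentiable $\mathcal C$-path.*

*(vii) For all $x\in U$ and $v\in\mathbb R^n$ there are $T>0$ and a continuously differentiable $\mathcal C$-path $\gamma:[0,T]\to U$ with $\gamma(0)=x$ and $\dot\gamma(0)=v$.*

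Applied to the Lagrangian, (iii) says that the Kuhn-Tucker conditions are sufficient for a local minimum of $u\in\mathcal C$ subject to $C(x)\le0$. Statement (v) is the transposition theorem of Fan, Glicksberg & Hoffman [6], on which Lagrange duality rests. Thus (i)–(v) are five standard consequences of convexity, and for a complete cone each of them implies convexity along paths.

We prepare the proof by four lemmas, all under the assumptions of the theorem.

**4.2 Lemma.** *For every $\widehat x\in U$ there are a system $G$ and a constant $L\ge1$ such that, on every sufficiently small closed ball $B$ about $\widehat x$,*

$$|x'-x|\le\max_i\bigl(G_i(x')-G_i(x)\bigr)\le L|x'-x|. \tag{8}$$

*Each such ball contains a cell containing $\widehat x$.*

*Proof.* Choose $2n$ members whose gradients at $\widehat x$ are $\pm2\sqrt n$ times the coordinate vectors. If their gradients on $B$ differ from these values by at most $1$, the mean value theorem gives (8) with $L=2\sqrt n+1$.

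Let $\rho$ be the radius of $B$. By (8), the set where $G_i<G_i(\widehat x)+\rho$ for all $i$ does not meet $\partial B$. Its component containing $\widehat x$ is the required cell. □

**4.3 Lemma.** *Every $\mathcal C$-path is continuously differentiable. If it leads from a stationary point $x$ of $u\in\mathcal C$ to $x'$, then $u(x')\ge u(x)$.*

*Proof.* Let $x=\gamma(t_0)$, where $t_0$ is not the right endpoint, and choose $G$ for $x$ by Lemma 4.2. By convexity, the quotients $(G_i(\gamma(t_0+t))-G_i(x))/t$ are bounded above as $t\downarrow0$. By (8), the vectors $(\gamma(t_0+t)-x)/t$ are bounded.

For each of their cluster points $v$ and each $u\in\mathcal C$, the number $u'(x)v$ is the right derivative of $u\circ\gamma$ at $t_0$. By completeness, $v$ is unique. Thus $\gamma$ has a right derivative $v_+$, and similarly a left derivative $v_-$ except at the left endpoint.

At interior points, convexity gives $u'(x)(v_+-v_-)\ge0$ for all $u$, so $v_+=v_-$. Hence every $u\circ\gamma$ is convex and differentiable, and therefore $C^1$. Since $n$ suitable members of $\mathcal C$ form local coordinates, $\gamma$ is $C^1$. The last assertion holds because $u\circ\gamma$ is convex with initial slope zero. □

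**4.4 Lemma.** *Assume (i). Let $C$ be a system with $C(x)=0$, and let $d$ be a unit vector with $C'(x)d\ge0$. Then there are $x_k\to x$, $x_k\ne x$, with $C(x_k)\ge0$ and $(x_k-x)/|x_k-x|\to d$.*

*Proof.* Extend $d$ to an orthonormal basis $d,d_2,\ldots,d_n$. Append to $C$ members vanishing at $x$ whose gradients there are $d,\pm d_2,\ldots,\pm d_n$. The enlarged system still satisfies $C'(x)d\ge0$, and its feasible points can approach $x$ only in direction $d$.

If the assertion fails, $x$ is therefore an isolated feasible point of the enlarged system. For small $\varepsilon>0$, it minimizes the squared distance to $x+\varepsilon d$. By (i), $-2\varepsilon d=C'(x)^Ty$ with $y\ge0$. Multiplication by $d^T$ gives $-2\varepsilon\ge0$, a contradiction. □

The next lemma uses coordinates taken from the cone itself. In them, the function considered can be tilted in every direction without leaving $\mathcal C$.

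**4.5 Lemma.** *Assume (i). Let $w=u+\lambda^TG$, where $u\in\mathcal C$, $G$ is a system with $n$ components, and $\lambda>0$. If $\nabla w(\widehat x)=0$ and $G'(\widehat x)$ is nonsingular, then $\widehat x$ is a local minimizer of $w$.*

*Proof.* The map $G$ takes a neighborhood of $\widehat x$ diffeomorphically onto an open ball. We may assume that $W=w\circ G^{-1}$ satisfies $|\partial_jW|<\lambda_j$ on this ball for all $j$. It suffices to show that $W$ is convex.

Otherwise, take $\xi=G(x)$ and $v$ from Lemma 2.4, and put $p=\nabla W(\xi)$. Since $\lambda-p>0$, the function

$$c=w-p^TG-\bigl(w(x)-p^TG(x)\bigr)$$

belongs to $\mathcal C$. Its value and gradient vanish at $x$. It is negative at all other nearby points whose direction from $x$ is close to that of $G'(x)^{-1}v$. This contradicts Lemma 4.4. □

*Proof of Theorem 4.1.* If $X$ is a cell defined by $H$, the sets

$$Y_\delta=\{x\in X\mid H_i(x)\le-\delta\text{ for all }i\}\qquad(\delta>0) \tag{9}$$

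are compact, because some $H_i$ vanishes at each boundary point of $X$. Their interiors exhaust $X$.

(iii)⇒(ii) is Theorem 2.2, and (ii)⇒(i) is the case $r=0$.

(i)⇒(vi). Let $X$ be a cell defined by $H$. Since $\overline X$ is compact, we can append to $H$ finitely many members, negative on $\overline X$, so that $H'$ has rank $n$ throughout $X$. This does not change the cell. For a system $C$ and $\rho>0$, define on $X$

$$b=-\sum_i\log(-H_i),\qquad h_\rho=b+\rho\sum_j\max(C_j,0)^2.$$

Both functions are $C^1$ and have compact sublevel sets. If $\widehat x$ is stationary for $h_\rho$, it is stationary for

$$w=\sum_i\frac{H_i}{-H_i(\widehat x)}+2\rho\sum_j\max(C_j(\widehat x),0)\,C_j.$$

All $H_i$ have positive coefficients, so $\widehat x$ is a local minimizer of $w$ by Lemma 4.5. The convexity of $-\log(-t)$ and $\max(t,0)^2$ gives

$$h_\rho-h_\rho(\widehat x)\ge w-w(\widehat x).$$

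Thus $\widehat x$ is a local minimizer of $h_\rho$.

By Lemma 2.3, the compact sets $\{h_\rho\le c\}$ are connected. They decrease as $\rho\to\infty$, so their intersection

$$\{x\in X\mid C(x)\le0,\ b(x)\le c\}$$

is connected. Including the functions $H_i+\delta$ in $C$ and taking $c$ large, we see that every lower set of $Y_\delta$ is connected.

To verify (5) on $Y_\delta$, let $u(x')\le u(x)$ for all $u$, and choose $G$ for $x$ by Lemma 4.2. The lower set $\{z\in Y_\delta\mid G(z)\le G(x)\}$ contains $x'$, and by (8) it contains $x$ as an isolated point. Since it is connected, $x'=x$. Theorem 3.1 and Lemma 4.3 now give (vi).

(vi)⇒(iii), (iv), (v). By Lemma 4.3,

$$\text{a stationary point of }u\in\mathcal C\text{ in a cell }X\text{ minimizes }u\text{ on }X. \tag{10}$$

This gives (iii). Statement (iv) follows as in Theorem 3.1. Moreover, $C(X)+\mathbb R^m_+$ is convex. If it does not meet the open negative orthant, a separating hyperplane provides the vector $y$ in (v).

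(iv)⇒(iii) and (v)⇒(iii). Given $\widehat x$, take a cell $X$ from Lemma 4.2 and a set $Y_\delta$ with $\widehat x$ in its interior. By (8), condition (5) holds on $Y_\delta$. If (iv) holds, so does condition (a) of Theorem 3.1.

If (v) holds, take $x,x'\in Y_\delta$ and a system $C$ containing the functions that define $X$. Put $e=\frac12(C(x)+C(x'))$. For the system with components $C_i-e_i-\varepsilon$, where $\varepsilon>0$, the second alternative in (v) fails at $x$ or at $x'$. Hence the first one holds. Letting $\varepsilon\to0$ gives $z\in Y_\delta$ with $C(z)\le e$. By compactness, one point $z$ serves for all systems, which is condition (c).

In both cases, $\widehat x$ is joined to every point of $Y_\delta$ by a $\mathcal C$-path, and Lemma 4.3 gives (iii).

(vi)⇒(vii). Take $G$, $L$ and a cell $X$ for $x$ from Lemma 4.2. We first prove an extension property. Let $z_0,z_1\in X$, put $\beta=\max_i(G_i(z_0)-G_i(z_1))$, and assume that the closed ball of radius $\beta$ about $z_1$ lies in $X$. We claim that this ball contains a point $z_2$ with

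$$u(z_2)-u(z_1)\ge u(z_1)-u(z_0)\qquad\text{for all }u\in\mathcal C. \tag{11}$$

By compactness, it suffices to treat the components of a system $C$ containing $G$. Put $\Delta=C(z_1)-C(z_0)$, and consider the pairs $(z,\tau)\in X\times[0,1]$ with

$$C(z)-C(z_1)-\tau\Delta\ge0. \tag{12}$$

They include $(z_1,0)$, and by (8) they satisfy $|z-z_1|\le\tau\beta$. Hence one of them has maximal $\tau$.

If $\tau<1$, this pair is a local minimizer of $-\tau$ subject to (12) alone. By (iii), which follows from (vi), the assumption of Theorem 2.2 holds for the constraints (12) in the variables $(z,\tau)$. We obtain $y\ge0$ with

$$C'(z)^Ty=0,\qquad y^T\Delta=1,\qquad y^TC(z)=y^TC(z_1)+\tau.$$

Thus $y^TC(z)=y^TC(z_0)+1+\tau$, contrary to (10). Hence $\tau=1$, which proves (11).

Now choose $T>0$ so that the closed ball of radius $LT|v|$ about $x$ lies in $X$. Put $h=T/N$, $z_0=x$, $z_1=x+hv$, and construct $z_2,\ldots,z_N$ successively by (11). This is possible because the numbers $\max_i(G_i(z_{k-1})-G_i(z_k))$ do not increase. They, and the step lengths, are therefore at most $Lh|v|$.

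The polygons with value $z_k$ at time $kh$ are uniformly Lipschitz. As $N\to\infty$, a subsequence converges uniformly to a path $\gamma:[0,T]\to X$. The sequences $u(z_k)$ are convex, so $\gamma$ is a $\mathcal C$-path, and it is $C^1$ by Lemma 4.3. From $u(z_k)\ge u(x)+k(u(x+hv)-u(x))$ we get

$$u(\gamma(t))\ge u(x)+t\,u'(x)v.$$

Therefore $u'(x)(\dot\gamma(0)-v)\ge0$ for all $u\in\mathcal C$, and completeness gives $\dot\gamma(0)=v$.

(vii)⇒(i). Let $C_i'(\widehat x)v\ge0$ for all active constraints. A $\mathcal C$-path starting at $\widehat x$ with velocity $v$ is feasible for small times. Hence $f'(\widehat x)v\ge0$, and the Farkas lemma gives the multipliers. □

The $C^1$ functions convex along all $\mathcal C$-paths form a cone containing $\mathcal C$. If $\mathcal C$ satisfies (vi), this larger cone satisfies (iii). Thus every maximal complete cone needing no qualification consists of all $C^1$ functions that are convex along some family of paths.

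With a growth condition, the conclusions become global. For convex functions, the last assertion of the following corollary underlies the method of Ueing [20].

**4.6 Corollary.** *Let $U$ be connected, and let $\mathcal C$ be a complete cone satisfying (i) that has a member with compact sublevel sets. Then any two points of $U$ are joined by a $C^1$ $\mathcal C$-path, and all stationary points of members are global minimizers.*

*Moreover, let $u\in\mathcal C$ and let $C$ be a system with $m$ components. Every local maximizer of $u$ subject to $C(x)\ge0$ is a global minimizer of $u$ subject to $C_I(x)\le0$, for some set $I$ of at most $n$ indices. In particular, there are at most $\sum_{j\le n}\binom mj$ locally maximal values.*

*Proof.* Any two points lie in one component of a sufficiently high strict sublevel set of the given member, hence in a cell. Now use (vi) and (10).

At a local maximizer, (i) and Carathéodory's theorem give $y\ge0$, supported on a set $I$ of at most $n$ active indices, such that $u+y^TC$ is stationary. The point minimizes $u+y^TC$ on $U$, and hence minimizes $u$ on $\{C_I\le0\}$. □

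Closure under addition need not be assumed if the constraints may be coupled through slack variables.

**4.7 Corollary.** *Let $\mathcal U$ be any set of $C^1$ functions on $U$ whose gradients positively span $\mathbb R^n$ at every point. Consider all programs in the variables $(x,s)$ with a $C^1$ objective and constraints*

$$C(x)\ge s,\qquad As\ge b, \tag{13}$$

*where the components of $C$ lie in $\mathcal U$. The Kuhn-Tucker conditions hold at all their solutions if and only if the cone generated by $\mathcal U$ satisfies (i)–(vii).*

*Proof.* If (iii) holds, Theorem 2.2 applies to (13). Conversely, a system from the generated cone has the form $AC-b$ with $A\ge0$. If $\widehat x$ minimizes $f$ locally subject to $AC(x)\ge b$, then $(\widehat x,C(\widehat x))$ does so subject to (13). Eliminating the multipliers of $C(x)\ge s$ from the Kuhn-Tucker conditions gives (i). □

**4.8 Corollary.** *Let $\mathcal C$ be a cone of $C^1$ functions on $\mathbb R^n$ that contains all linear functions or is invariant under all Euclidean isometries. Then (i) holds if and only if all members are convex.*

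*Proof.* Sufficiency is Theorem 2.1. For necessity, we may assume that some member is nonconstant. Then $\mathcal C$ is complete in both cases. Apply (iii) at $x$ to $z\mapsto u(z)-u'(x)z$ in the first case, and to $z\mapsto u(z)+u(2x-z)$ in the second. This gives

$$u(x+h)+u(x-h)\ge2u(x)\qquad\text{for small }h.$$

If $u$ exceeded its linear interpolant on a segment, this inequality would fail at the first point of maximal excess. □

In general, the paths cannot be straightened.

**4.9 Example.** Let $\mathcal C$ be the complete cone on $\mathbb R^3$ generated by the eight functions

$$\pm x_1,\qquad\pm x_2,\qquad-x_3\pm(x_1^2-x_2^2),\qquad x_3+\tfrac32(x_1^2+x_2^2)\pm2x_1x_2.$$

Since $|v_1^2-v_2^2|+2|v_1v_2|\le\sqrt2\,(v_1^2+v_2^2)$, all of them are convex along the parabolas

$$\gamma(t)=x+tv-t^2|v_1^2-v_2^2|\,(0,0,1)^T.$$

Thus (vii) holds, and no system from $\mathcal C$ needs a qualification. On the other hand, no quadratic form $q$ on $\mathbb R^2$ satisfies

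$$|v_1^2-v_2^2|\le q(v)\le\tfrac32(v_1^2+v_2^2)-2|v_1v_2|, \tag{14}$$

since this would give $4\le2q(1,0)+2q(0,1)=q(1,1)+q(1,-1)\le2$.

Suppose that, on some nonempty open set, the eight functions are convex along the geodesics of a smooth affine connection, for instance that of a Riemannian metric. At a fixed point, the acceleration $a$ of the geodesic with velocity $(v_1,v_2,0)$ is quadratic in $v$. The linear generators force $a_1=a_2=0$, and the others force (14) for $q=-a_3/2$. This is impossible.

Suppose instead that a homeomorphism $\Theta$ from an open convex set onto an open subset of $\mathbb R^3$ makes all eight functions convex. Then $\Theta_1,\Theta_2$ are independent affine functions, so we may assume $\Theta(\xi)=(\xi_1,\xi_2,\varphi(\xi))$. The convexity of the other four functions persists when $\varphi$ is mollified. The Hessian of $-\varphi/2$ in the first two variables then satisfies (14), which is again impossible.

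## 5 Tests and weaker assumptions

For $C^2$ functions, the existence of the paths can be tested pointwise.

**5.1 Theorem. (Second order test)**
*For a complete cone of $C^2$ functions, (i)–(vii) are equivalent to each of the following.*

*(viii) The Hessian of every member is positive semidefinite at its stationary points.*

*(ix) For all $x\in U$ and $v\in\mathbb R^n$ there is $a=a(x,v)\in\mathbb R^n$ with*

$$v^Tu''(x)v+u'(x)a\ge0\qquad\text{for all }u\in\mathcal C. \tag{15}$$

*Proof.* Each of (iii) and (ix) implies (viii). Assume (viii). In the setting of Lemma 4.5, every point $\xi$ of the ball is stationary for the member $w-p^TG$ with $p=\nabla W(\xi)$, written in the coordinates $G$. Hessians at stationary points transform by congruence, so $W''(\xi)$ is positive semidefinite. Hence the conclusion of Lemma 4.5 holds. This was the only use of (i) in the proof of (vi).

To obtain (ix), put

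$$q(p)=\inf\{v^Tu''(x)v\mid u\in\mathcal C,\ \nabla u(x)=p\}.$$

Completeness gives $q(p)<\infty$. Adding a fixed member with gradient $-p$ and using (viii) gives $q(p)>-\infty$. The function $q$ is sublinear, so it has a linear minorant $p\mapsto-p^Ta$. This is (15). □

Completeness cannot be dropped from Theorem 4.1. Let $\varphi\in C^1(\mathbb R)$ have a positive derivative of unbounded variation on every interval. The cone generated by $x$ and $\varphi(x)$ satisfies (iii), hence (i) and (ii). Along a nonconstant $\mathcal C$-path, however, $\varphi'\circ\gamma$ would on some interval be a quotient of monotone right derivatives, with denominator bounded away from zero. This would make $\varphi'$ of bounded variation on an interval.

An incomplete cone can be completed locally by adding the constraints that exclude small balls. The next result says when this introduces no need for a qualification.

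**5.2 Corollary.** *Let $\mathcal C$ be any cone of $C^2$ functions on $U$, and let $\widehat x\in U$. The following are equivalent.*

*(a) On some open ball $B$ about $\widehat x$, the cone generated by $\mathcal C$ and the functions $|x-c|^2$, $c\in B$, satisfies (i)–(vii).*

*(b) There are $K>0$ and a neighborhood of $\widehat x$ on which*

$$v^Tu''(x)v\ge-K\,|\nabla u(x)|\,|v|^2\qquad\text{for all }u\in\mathcal C,\ v\in\mathbb R^n. \tag{16}$$

*Proof.* The enlarged cone consists of the functions $u+\lambda|x-c|^2$ with $u\in\mathcal C$, $\lambda\ge0$, $c\in B$. It is complete on $B$, so we may use (viii). Let $\rho$ be the radius of $B$.

At a stationary point of such a function, $|\nabla u|\le4\lambda\rho$. Hence (16) implies (viii) if $\rho$ is small and $2K\rho\le1$.

Conversely, let $|x-\widehat x|<\rho/2$ and $p=\nabla u(x)\ne0$. The choice $\lambda=|p|/\rho$, $c=x+\rho p/(2|p|)$ makes $x$ stationary, and (viii) gives (16) with $K=2/\rho$. For $p=0$, take $\lambda=0$. □

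For analytic constraints, and in particular for polynomials, part of Theorem 4.1 holds without completeness.

**5.3 Theorem.** *For any cone of real analytic functions on $U$, statements (ii) and (iii) are equivalent, and they imply (v).*

*Proof.* By Theorem 2.2, (iii) implies (ii). Conversely, suppose that a stationary point of $u\in\mathcal C$, say the origin, is not a local minimizer. By the curve selection lemma [12], there is an analytic arc starting at $0$ on which $u<u(0)$ except at $0$.

After a rotation, an initial piece of this arc is the graph of a $C^1$ function $\varphi$ of $x_1\ge0$, with $\varphi(0)=0$ and $\varphi'(0)=0$. Extend $\varphi$ by zero to $x_1<0$, and put

$$f(x)=-x_1,\qquad C(x)=u(x)-u(0),\qquad F(x)=(x_2,\ldots,x_n)^T-\varphi(x_1).$$

Feasible points near $0$ have $x_1\le0$, so $0$ solves (1). But (2) forces $\kappa=0$ and $z=0$. Thus (ii) fails.

Finally, (iii) can replace Lemma 4.5 in the proof that the lower sets of the sets (9) are connected. By the implication (b)⇒(c) of Theorem 3.1, each $C(Y_\delta)+\mathbb R^m_+$ is convex. So is their increasing union $C(X)+\mathbb R^m_+$, and separation gives (v). □

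For $C^2$ functions, closure under addition can be replaced by an openness condition. The common paths are then replaced by common parabolic arcs.

**5.4 Theorem.** *Let $\mathcal U$ be a set of $C^2$ functions on $U$ that is closed under addition of constants and provides every nonzero gradient at every point. Assume that for all $u\in\mathcal U$ and $x\in U$ there is $\tilde u\in\mathcal U$ with $\tilde u'(x)=u'(x)$ and $u''(x)-\tilde u''(x)$ positive definite.*

*Then, for systems with components in $\mathcal U$, each of (i) and (ii) is equivalent to the following: for all $x\in U$ and $v\ne0$ there is $a\in\mathbb R^n$ with*

$$v^Tu''(x)v+u'(x)a>0\qquad\text{for all }u\in\mathcal U\text{ with }u'(x)v=0. \tag{17}$$

*Proof.* Assume (i). The proof of Lemma 4.4 uses no sums of constraints, so it applies to $\mathcal U$. Let $C$ be a system with $C(x)=0$ and $C'(x)v=0$, and let $w=y^TC$, $y\ge0$, be stationary at $x$. Then $w\ge0$ along a sequence approaching $x$ in direction $v$, whence $v^Tw''(x)v\ge0$.

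Now repeat the sublinear argument from Theorem 5.1 on $v^\perp$, using the nonnegative combinations of the members with $u'(x)v=0$. This gives (17) with weak inequality. Applying it to $\tilde u$ makes it strict for $u$.

Next assume (17), and suppose that the multipliers from Theorem 2.2 have $(\kappa,z)=0$. Then $y\ne0$ and $C'(\widehat x)^Ty=0$. Let $v$ be a cluster point of $(x_k-\widehat x)/|x_k-\widehat x|$. By (4), $C_i'(\widehat x)v\le0$ whenever $y_i>0$. The weighted sum of these numbers is zero, so they all vanish. Summing (17) gives $v^T(y^TC)''(\widehat x)v>0$, contrary to $y^TC(x_k)<0$. Hence (ii) holds, and (ii) implies (i). □

For computations, (15) has the same advantage as concavity: once a field $a(x,v)$ is chosen, it can be checked for each $C^2$ constraint separately over a whole box. If $a$ is locally bounded for $|v|=1$, the functions passing the test form a cone satisfying (16). By Corollary 5.2, their multipliers can then be omitted from the normalization, which becomes $\kappa+z^Tz=1$. The choice $a=0$ is the usual convexity test. By Theorem 5.1, every complete cone of $C^2$ functions that needs no qualification passes the test for some field $a$.
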